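\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\comp}{\mathtt{comp}}
\newcommand{\exo}{\mathtt{exo}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\Hel}{D_{\mathsf{H}}}
\newcommand{\TV}{D_{\mathsf{TV}}}
\newcommand{\Alg}{\textnormal{\textsc{Alg}}}

\title{Reinforcement Learning under Latent Dynamics:\\ A Characterization of Statistical Modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
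A class of latent MDPs is \emph{statistically modular} if it stays tractable when its states are seen only through rich observations with an unknown decoder. Amortila, Foster, Jiang, Krishnamurthy and Mhammedi introduced this property, decided it for many classes one at a time, and asked for a general criterion.

On the statistical side, we define the \emph{inversion coefficient} of a finite base class, a single-episode quantity that does not refer to a decoder class. When observations may contain exogenous noise, it determines the minimax sample complexity up to logarithms and factors of the horizon and accuracy. We use it to prove a superquadratic lower bound for coverable latent dynamics: an Exogenous Block MDP with \emph{known} dynamics, $S$ states, $A$ actions, constant horizon and constant accuracy can require $(SA)^{2.91}$ episodes. Algorithmically, we show that for every base class, with or without exogenous noise, a learner that beats exhaustive search on small decoder classes can be lifted to one with logarithmic dependence on the size of any decoder class.
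\end{abstract}

\section{Introduction}

An agent that learns from images or text usually faces a simple system hidden behind a complicated sensor. One would like to analyze the system alone and pay for the sensor only through the capacity $\log|\Phi|$ of a class $\Phi$ of candidate decoders. This is possible when the hidden system is tabular \cite{du,misra}.

Amortila et al.\ \cite{source} asked how far this principle extends, and named it statistical modularity. They showed that it fails under most standard structural conditions and holds under pushforward coverability. Their first open problem is to characterize the statistical complexity associated with an arbitrary base class. As test cases they propose coverable MDPs \cite{xie} and Exogenous Block MDPs \cite{efroni}.

The Decision-Estimation Coefficient \cite{dec} does not directly solve this problem. Its upper and lower bounds differ by the cost of estimating the model, and here the model includes an unrestricted emission process.

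\subsection{Contributions}

\paragraph{Contributions: Statistical modularity (Section~\ref{sec:stat}).} Our first question is:
\begin{center}
\emph{Which property of the base class decides whether it can be learned from rich observations?}
\end{center}
Consider a channel that hides part of the latent state, so that good control becomes impossible. Suppose the hidden part can nevertheless be made up from the channel's output, in a way that is hard to tell from the truth. We show that, in the presence of exogenous noise, such channels are the only obstruction to modularity. The quality of the best one gives nearly matching upper and lower bounds (Theorem~\ref{thm:char}).

The criterion turns lower bounds into single-episode calculations. It settles the bisimulation case left open in \cite{source}. With a recursive construction, it also shows that any polynomial bound in terms of coverability must have exponent at least $3/2+\sqrt2$ (Theorem~\ref{thm:cov}).

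\paragraph{Contributions: Algorithmic modularity (Section~\ref{sec:alg}).} Known results scale either logarithmically or almost linearly with $|\Phi|$. This suggests a second question:
\begin{center}
\emph{Can a modest improvement over exhaustive search always be turned into full modularity?}
\end{center}
It can. Theorem~\ref{thm:lift} gives a black-box reduction from large decoder classes to small ones, with no assumption on the base class. As a consequence, the sample complexity grows at least linearly in $|\Phi|$ up to a threshold, and is at most that threshold times logarithmic factors thereafter.

\section{Reinforcement Learning under General Latent Dynamics}

\subsection{MDP preliminaries}

A base MDP $M$ has a finite state space $\cS$, a set of $A\ge2$ actions, and horizon $H$. Rewards take values in a fixed finite set, and the return of an episode lies in $[0,1]$. Unless stated otherwise, policies are non-stationary, Markov, and possibly randomized. We write $J^M(\pi)$ for the value of $\pi$ and $J^M_\star$ for the optimal value. A learner chooses policies adaptively, observes one trajectory from each, and outputs a policy. Logarithms are natural, and $\Hel^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$.

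\subsection{Framework: Latent dynamics and exogenous noise}

Let $\cX$ be a finite observation space. An \emph{encoder} is a sequence of maps $e_h:\cS\to\cX$, and a \emph{decoder} is a sequence of maps $\phi_h:\cX\to\cS$.

\begin{definition}[Instance]
An instance for $(\cM,\Phi)$ consists of a base MDP $M\in\cM$, a decoder $\phi^\star\in\Phi$, and a distribution $\Psi$ over encoders $e$ satisfying $\phi^\star_h\circ e_h=\mathrm{id}$ for all $h$. Each episode draws a fresh $e\sim\Psi$. The learner sees $x_h=e_h(s_h)$ and the rewards.
\end{definition}

If the values $e_h(s)$ are independent, we recover the latent-dynamics MDPs of \cite{source}, and we call the instance \emph{standard}. A general $\Psi$ lets the observations depend on any process that the actions do not affect. This includes Exogenous Block MDPs. In both cases the optimal value is $J^M_\star$.

\begin{definition}[Statistical complexity]
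$\comp_N(\cM,\eps)$ is the least $n$ such that, for every $\cX$ and every $\Phi$ with $|\Phi|\le N$, some $n$-episode learner returns an $\eps$-optimal policy with probability at least $7/8$ on every standard instance. $\comp^{\exo}_N(\cM,\eps)$ is defined in the same way over all instances.
\end{definition}

The simplest exogenous noise is a \emph{tag}: a variable $\xi$ that is uniform on $[K]$, constant during the episode, and irrelevant to transitions and rewards. Let $\cM^{(K)}$ be the class obtained by appending a tag to the state. A standard instance for $\cM^{(K)}$ is an instance for $\cM$, so
\begin{equation}\label{eq:order}
\comp_N(\cM^{(K)},\eps)\le\comp_N^{\exo}(\cM,\eps)\qquad\text{for all }K\ge1 .
\end{equation}
A tag changes neither the value functions of tag-independent policies, nor coverability, nor bisimulation structure.

\section{Statistical Modularity: Positive and Negative Results}\label{sec:stat}

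We define the inversion coefficient, state the characterization, and then apply it to bisimulation and coverability.

\subsection{The inversion coefficient: A formal definition}

\begin{definition}[Mask]
A mask for $\cM$ is a finite set $\cZ$ together with a distribution $\mu$ over triples $(M,e,d)$, where $M\in\cM$, $e$ is an encoder into $\cZ$, and $d$ is a decoder from $\cZ$. We do not require $e$ to be injective or $d$ to invert it.
\end{definition}

Draw $(M,e,d)$ and $(M',e',d')$ independently from $\mu$. Run a policy $\pi$ in $M$ on the observations $z_h=e_h(s_h)$, and let $\tau=(z_h,a_h,r_h)_{h\le H}$. Define
\[
P^\pi=\mathrm{Law}\big(M,\,(s_h)_{h},\,\tau\big),\qquad
Q^\pi=\mathrm{Law}\big(M',\,(d'_h(z_h))_{h},\,\tau\big).
\]
The first law pairs the observed trajectory with its true explanation. The second pairs it with an invented one.

\begin{definition}[Inversion coefficient]
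Let
\[
\mathsf{gap}(\mu)=\min_\pi\E_\mu\big[J^M_\star-J^M(\pi\circ e)\big],\qquad
\mathsf{defect}(\mu)=\max_\pi\Hel^2(P^\pi,Q^\pi).
\]
Then $\inv_\eps(\cM)=\sup\{1/\mathsf{defect}(\mu):\mathsf{gap}(\mu)>\eps\}$, where the supremum is over masks and $\sup\emptyset=0$.
\end{definition}

\subsection{Main result}

\begin{theorem}[Characterization of statistical modularity]\label{thm:char}
Let $\cM$ be finite, $\eps\in(0,1)$, $N\ge2$ and $K\ge N^2$. Put $p=1$ if $|\cM|=1$, and $p=\eps/4$ otherwise. Then
\begin{align}
\comp^{\exo}_N(\cM,16\eps)&\le\big\lceil16\,\inv_\eps(\cM)\log(N|\cM|)\big\rceil,\label{eq:upper}\\
\comp_N(\cM^{(K)},\eps/4)&\ge\frac{p}{250}\min\Big\{\inv_\eps(\cM),\frac{N}{H\log A}\Big\}-\Big\lceil\frac{23}{\eps^2}\Big\rceil.\label{eq:lower}
\end{align}
\end{theorem}

By \eqref{eq:order}, both bounds apply to both quantities. Fix a benchmark that includes $H$, $\log A$, $1/\eps$ and $\log|\cM|$. Taking $N\approx\inv_\eps(\cM)H\log A$ in \eqref{eq:lower} shows that a family of base classes is modular under exogenous noise if and only if its inversion coefficient is polynomial in the benchmark. The theorem also shows that arbitrary exogenous noise is essentially no harder than a constant tag.

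\paragraph{Intuition for lower bound.} We show the learner $N$ candidate latent trajectories. One is real, and the others are invented by independent copies of $d$. A mask only fools policies that do not look at the invention, whereas the learner sees all $N$ candidates. However, its actions carry at most $H\log A$ nats per episode. For about $N/(H\log A)$ episodes it therefore behaves as if it were ignoring most candidates, and we put the truth in one of those.

\subsection{Lower bounds: Bisimulation and coverability}

Our masks come from the following objects.

\begin{definition}[Lock]\label{def:lock}
A lock $(G,\bar G,e,d)$ consists of two reward-free MDPs with the same actions and horizon, a random encoder $e$ from the states of $G$ to those of $\bar G$, and a random decoder $d$ in the other direction. The last layer of $G$ is $\{\mathsf{pass},\mathsf{fail}\}$, and there $d$ always outputs $\mathsf{fail}$.

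For a history-dependent policy on the states of $\bar G$, consider two laws of $(s_h,z_h,a_h)_h$. Under $P$ we run $G$ and set $z_h=e_h(s_h)$. Under $\bar P$ we run $\bar G$ and set $s_h=d_h(z_h)$. The \emph{error} is the supremum of $\TV(P,\bar P)$ over such policies. The \emph{value} is the largest probability of reaching $\mathsf{pass}$ when $G$ is fully observed. The \emph{width} is the largest layer size in $G$ or $\bar G$.
\end{definition}

\begin{lemma}\label{lem:lockmask}
Given a lock with value $v$ and error at most $\delta$, let $M$ be $G$ with reward $1$ at $\mathsf{pass}$. Then $\inv_\eps(\{M\})\ge1/(4\delta)$ for all $\eps<v-\delta$.
\end{lemma}

\paragraph{Example: Bisimulation.} Let the state of $G$ consist of a fresh uniform key bit, a bit recording whether every key so far has been played, and the list of past actions. It passes if all $H-1$ keys are played. Let $\bar G$ and $e$ keep only the list, and let $d$ draw its own keys. The value is $1$ and the error is at most $2^{-(H-1)}$. With $N=2^H$, Theorem~\ref{thm:char} gives a lower bound of $\Omega(2^H/H)$. Forgetting the list and the tag is a bisimulation onto four states per layer. Hence the bisimulation entry of \cite[Figure 1]{source} is not statistically modular.

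This example needs exponential width, because the invented trajectories must remember the actions. Coverability limits such memory. The coverability coefficient is $\max_h\sum_{s,a}\max_\pi\Pr^\pi[s_h=s,a_h=a]$, and it is at most $SA$ for a tagged MDP with $S$ underlying states.

\begin{theorem}[Superquadratic lower bound under coverability]\label{thm:cov}
For every $a<3/2+\sqrt2$ there are constants $H$ and $\eps>0$, and base MDPs $M$ with horizon $H$, $S$ states, $A$ actions and $SA$ arbitrarily large, such that for $N=(SA)^3$ and $K=N^2$,
\[
\comp_N\big(\{M\}^{(K)},\eps\big)\ge(SA)^a .
\]
\end{theorem}

The hard instances are standard instances over a known base MDP whose coverability over all policies is at most $SA$. They are also Exogenous Block MDPs with $S$ endogenous states. To our knowledge, no lower bound superlinear in $SA$ was known in either setting at constant accuracy with $\log|\Phi|=O(\log SA)$.

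For comparison, \cite[Corollary 4.2]{source} is linear in $SA$ up to logarithms, given an additional \emph{mismatch-complete} model class. Theorem~\ref{thm:cov} shows that no algorithm achieves this from realizability alone.

\paragraph{Technical overview: Locks that forget.} We run a combination lock in stages and let $\bar G$ forget old stages. Forgetting merges trajectories that failed with trajectories that succeeded, so it must occasionally revive a failed one. Three ideas keep this consistent.
\begin{enumerate}
\item An invented trajectory survives a stage only if a hidden parity is odd. The parity is rarely odd, yet it is an exactly fair coin on almost every trajectory that reaches the test. Revivals are therefore rare.
\item The probability of a revival depends on the history, which an MDP cannot reproduce. So $G$ offers revivals too often, and the encoder cancels the surplus by blocking the learner. The encoder also uses blocking to correlate itself with the history.
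\item Blocking is done by a weaker lock, constructed recursively. It can be much weaker because it is rarely used.
\end{enumerate}
The constant $3/2+\sqrt2$ comes from balancing the memory carried through each inner lock against the rarity of its use.

\section{Algorithmic Modularity}\label{sec:alg}

We now allow any base class, finite or not, and require no tag. The results of this section hold for standard instances and, with the same proofs, for all instances.

\subsection{Setup and \textsc{Lift} meta-algorithm}

Let $\Alg$ be a learner that takes a list $L\in\Phi^m$ and runs for $n$ episodes. Put $k=\lceil6/\eps^2\rceil$. A \emph{trial} runs $\Alg(L)$ and then plays its output for $k$ more episodes. For the transcript $Z$ of a trial, let $q(Z\mid L)$ be the probability that a trial with list $L$ takes the actions in $Z$ when fed the observations and rewards in $Z$. This probability does not depend on the environment.

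\textsc{Lift} starts with the uniform distribution $\nu_1$ on $\Phi$. For $t=1,\dots,T$, where $T=\lceil32\log(2|\Phi|/\delta)\rceil$, it does the following.
\begin{enumerate}
\item Draw $L\sim\nu_t^m$ and run a trial, obtaining a policy $\pi_t$ and a transcript $Z_t$.
\item Let $\bar q$ be the mean of $q(Z_t\mid L')$ over $L'\sim\nu_t^m$. Let $q_\phi$ be the same mean when a uniformly random entry of $L'$ is replaced by $\phi$.
\item Set $\ell_t(\phi)=\min\{1,q_\phi/\bar q\}$ and $\nu_{t+1}(\phi)\propto\nu_t(\phi)e^{-\ell_t(\phi)}$.
\end{enumerate}
Finally, it plays each $\pi_t$ for $\lceil2\eps^{-2}\log(4T/\delta)\rceil$ episodes and returns the empirical best.

The loss $\ell_t$ penalizes a decoder when adding it to the list would have made no difference. Most decoders make no difference. If the trial tends to fail, however, the true decoder would have changed it.

\subsection{Main result}

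\begin{theorem}[From small decoder classes to large ones]\label{thm:lift}
Suppose that $\Alg(L)$ returns an $\eps$-optimal policy with probability at least $7/8$ whenever $L$ contains $\phi^\star$, and that
\[
m\ge8(n+k)H\log A.
\]
Then for $\delta\in(0,1/2]$, \textsc{Lift} returns a $3\eps$-optimal policy with probability at least $1-\delta$, using
\[
O\big((n+\eps^{-2}\log(T/\delta))\log(|\Phi|/\delta)\big)\quad\text{episodes.}
\]
\end{theorem}

\begin{corollary}[Threshold law]\label{cor:threshold}
For any base class $\cM$, let $N^\star$ be the least $m$ with $m\ge8(\comp_m(\cM,\eps)+k)H\log A$. Then for all $N\ge2$,
\[
\comp_N(\cM,\eps)\ge\frac{\min\{N,N^\star-1\}}{8H\log A}-k,
\qquad
\comp_N(\cM,3\eps)\le\widetilde O\Big(\frac{N^\star}{H\log A}\log N\Big),
\]
where $\widetilde O$ hides a factor of order $\log\log N$.
\end{corollary}

Thus the near-exhaustive search forced by the tree example of \cite{source} is the only way in which modularity can fail. For instance, a bound $\comp_m\le Bm^{1-\gamma}$ for all $m$, with $\gamma\in(0,1)$, gives $N^\star\le\lceil(8(B+k)H\log A)^{1/\gamma}\rceil$. It therefore improves automatically to a bound logarithmic in $|\Phi|$.

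\section{Discussion}

\paragraph{Statistical modularity.} We have not decided whether coverability, or the Exogenous Block MDP, admits some polynomial bound. By Theorem~\ref{thm:char}, for known dynamics this is equivalent to a polynomial bound on the inversion coefficient. Theorem~\ref{thm:cov} only bounds the exponent from below. Also, \eqref{eq:lower} uses a tag, and tags do not preserve pushforward coverability or low rank. For untagged classes, the inversion coefficient gives an upper bound and Corollary~\ref{cor:threshold} gives a two-sided one. We do not know a single-episode formula in that case.

\paragraph{Algorithmic modularity.} \textsc{Lift} enumerates $\Phi$ and computes likelihoods of $\Alg$, so it is not computationally efficient. It would be interesting to know when its loss can be replaced by one that a supervised learning oracle can minimize.

\appendix

\section{Additional Discussion of Related Work}

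\paragraph{Latent dynamics and exogenous noise.} Exogenous Block MDPs are known to be polynomially learnable under near-deterministic dynamics \cite{efroni} or with resets \cite{resets}. The tree in our bisimulation example is close to the lower bound for abstraction selection in \cite{modi}. Hiding structure in a large state space so that the learner never revisits it is standard in offline lower bounds \cite{fksx,jrsw}, and our tag plays this role. Those constructions need only preserve a value function. Ours must make each false decoder reproduce the entire latent dynamics.

\paragraph{General complexity measures.} The proof of \eqref{eq:upper} is the information-gain argument of \cite{rv} combined with minimax duality. Upper bounds that estimate only the cell of a partition of the model class, at the price of convexifying each cell, appear in \cite{lwz,cr}. The new parts of Theorem~\ref{thm:char} are the decoder-free coefficient and the converse, which realizes every mask as a standard instance with few decoders. For agnostic policy learning with bounded spanning capacity, \cite{span} finds a dependence on class size that is first linear and then saturates, similar in shape to Corollary~\ref{cor:threshold}.

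\paragraph{Reductions to small classes.} Solving sampled subproblems and reweighting goes back to \cite{clarkson}. Turning local certificates into a halving algorithm goes back to work on exact learning \cite{hegedus}. The fact that a short output is insensitive to one planted input is Drucker's distributional stability lemma \cite{drucker}, of which Lemma~\ref{lem:bits} is an interactive form.

\section{Technical Tools}

We use $\TV\le\Hel$, $\Hel^2\le2\TV$, $\Hel^2\le D_{\mathsf{KL}}$, Pinsker's inequality, and the data-processing and joint-convexity properties of $\Hel^2$.

\begin{lemma}[{\cite[Lemma D.2]{fhqr}}]\label{lem:chain}
For two laws $P,Q$ of $(X_1,\dots,X_n)$,
\[
\Hel^2(P,Q)\le7\,\E_P\sum_i\Hel^2\big(P(X_i\mid X_{<i}),Q(X_i\mid X_{<i})\big).
\]
\end{lemma}

\begin{lemma}[Cut and paste \cite{bjks}]\label{lem:cut}
If $f,f',g,g'\ge0$ and the products $fg$, $fg'$, $f'g$, $f'g'$ are probability distributions, then $\Hel(fg',f'g)=\Hel(fg,f'g')$.
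\end{lemma}
\begin{proof}
Both squared distances equal $2-2\sum\sqrt{ff'gg'}$.
\end{proof}

\begin{lemma}\label{lem:bits}
Let $\Theta_1,\dots,\Theta_N$ be independent. Suppose an agent that depends on them takes $B$ actions in an environment that does not. Then the transcript $Z$ satisfies $\sum_jI(\Theta_j;Z)\le B\log A$.
\end{lemma}
\begin{proof}
By independence, the sum is at most $I(\Theta_{1:N};Z)$. Expand this by the chain rule. Each symbol produced by the environment is conditionally independent of $\Theta_{1:N}$ given the preceding transcript. Each action contributes at most $\log A$.
\end{proof}

\section{Proofs for Section 3.2: The Characterization}

\subsection{Upper bound}

Fix $\cX$ and $\Phi$, and assume $\inv_\eps(\cM)<\infty$. Let $n$ be the right-hand side of \eqref{eq:upper}. There are finitely many deterministic $n$-episode learners that use deterministic policies. By the minimax theorem, it suffices to find, for each finitely supported prior on instances, one such learner with success probability at least $7/8$.

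Any distribution over instances $(M,\phi^\star,\Psi)$ defines a mask with $\cZ=\cX$, by taking $e\sim\Psi$ and $d=\phi^\star$. Let $\vartheta=(M,\phi^\star)$. The map $(\vartheta,\tau)\mapsto(M,(\phi^\star_h(x_h))_h,\tau)$ sends the joint law of $(\vartheta,\tau)$ to $P^\pi$, and sends the product of its marginals to $Q^\pi$. Hence
\begin{equation}\label{eq:info}
\Hel^2(P^\pi,Q^\pi)\le I_\pi(\vartheta;\tau).
\end{equation}

Before each episode, the learner forms the mask of its current posterior. If the gap is at most $\eps$, it stops and outputs a policy attaining the gap. Otherwise it plays a policy attaining the defect. Both policies can be taken deterministic, since a randomized policy is a mixture of deterministic ones.

If $\inv_\eps(\cM)=0$, the learner stops at once. Otherwise, by \eqref{eq:info}, every episode played yields at least $1/\inv_\eps(\cM)$ nats about $\vartheta$. The chain rule gives
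\[
\frac{n}{\inv_\eps(\cM)}\Pr[\text{all $n$ episodes are played}]\le\log(N|\cM|),
\]
so the learner fails to stop with probability at most $1/16$. When it stops, the suboptimality of its output is nonnegative and has posterior mean at most $\eps$. By Markov's inequality, it exceeds $16\eps$ with probability at most $1/16$. \qed

\subsection{Lower bound}

Fix a mask $\mu$ with gap greater than $\eps$ and defect $\Delta$. Put $V=\max_\pi\E_\mu J^M(\pi\circ e)$.

\paragraph{Observation space and decoder class.} Let $\cX=[K]\times\cZ\times\cS^N$ and $\Phi=\{\phi^1,\dots,\phi^N\}$, where $\phi^i(\xi,z,y^1,\dots,y^N)=(y^i,\xi)$.

For $j\in[N]$ we define a random standard instance. Draw $M^1,\dots,M^N$ independently from the $M$-marginal of $\mu$. Independently for each tag $\xi$, draw $e_\xi\sim\mu(e\mid M^j)$ and, for $i\ne j$, draw $d^i_\xi\sim\mu(d\mid M^i)$. The base MDP is $M^j$ with a tag. Omitting layer indices, the state $(s,\xi)$ emits the observation with
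\[
z=e_\xi(s),\qquad y^j=s,\qquad y^i=d^i_\xi(z)\quad(i\ne j).
\]
This instance is decoded by $\phi^j$.

Suppose an $n$-episode learner is $\eps/4$-optimal with probability at least $7/8$ on all these instances. Let it play its output for $k=\lceil23/\eps^2\rceil$ further episodes, with average return $\bar R$, and put $T=n+k$. We derive a contradiction from
\begin{equation}\label{eq:small}
T\le\frac p{250}\min\Big\{\frac1\Delta,\frac N{H\log A}\Big\}.
\end{equation}
Taking the supremum over masks then gives \eqref{eq:lower}.

\paragraph{Two environments.} Let $W_j$ be the random instance above, except that $e$ and the $d^i$ are redrawn in every episode, given $M^1,\dots,M^N$. The two can be coupled to agree unless a tag repeats. This has probability at most $T^2/K\le1/16$, independently of $M^j$.

In the reference environment $W_0$, every episode draws a fresh tag and a fresh pair $(M,e)\sim\mu$, and this pair generates $z$ and the rewards. All $N$ coordinates are invented: in episode $t$ we set $y^i=d^i_t(z)$, where $d_t^i\sim\mu(d\mid M^i)$. Write $\Theta_i=(M^i,d^i_1,\dots,d^i_T)$, and let $Z$ be the transcript of tags, $z$-values, actions and rewards. By Lemma~\ref{lem:bits}, some index $j$ satisfies $I(\Theta_j;Z)\le TH\log A/N$ in $W_0$. Fix this $j$.

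\paragraph{Two agents.} Regard $(\Theta_i)_{i\ne j}$ as internal randomness of the learner, which then interacts with an environment producing $M^j$, the tags, $z$, $y^j$ and the rewards. Define a second agent that discards $y^j$ and substitutes the values computed from an independent copy of $\Theta_j$.

The probability of the record $(M^j,y^j,Z)$ is the product of an agent factor and an environment factor. Call the agent factors $f$ (original) and $f'$ (second), and the environment factors $g$ (for $W_0$) and $g'$ (for $W_j$).

Under $f'g$, the variables $\Theta_j$ and $Z$ are independent and have the same marginals as under $fg$. Therefore
\[
\Hel^2(fg,f'g)\le I(\Theta_j;Z)\le TH\log A/N .
\]
Next, fix the tags and all internal randomness of the second agent. In episode $t$ it plays a policy $\pi_t$ on $\cZ$ determined by the earlier part of $Z$. Given $M^j$ and the past, that episode has law $P^{\pi_t}(\cdot\mid M^j)$ in $W_j$ and law $Q^{\pi_t}(\cdot\mid M^j)$ in $W_0$. In $W_0$, the policy $\pi_t$ is independent of $M^j$. Also, $P^{\pi_t}$ and $Q^{\pi_t}$ have the same model marginal. Averaging the conditional squared distance over $M^j$ therefore gives $\Hel^2(P^{\pi_t},Q^{\pi_t})\le\Delta$. Lemma~\ref{lem:chain} and joint convexity yield
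\[
\Hel^2(f'g,f'g')\le7T\Delta .
\]
By Lemma~\ref{lem:cut}, the triangle inequality and \eqref{eq:small},
\begin{equation}\label{eq:close}
\Hel(fg',f'g)=\Hel(fg,f'g')\le(1+\sqrt7)\sqrt{p/250}\le\sqrt p/4 .
\end{equation}

\paragraph{A distinguishing event.} Let $E=\{J_\star^{M^j}>V+3\eps/4\}$. Since $\E_\mu[J^M_\star-V]>\eps$ and $J^M_\star-V\le1$, we have $\Pr[E]\ge p$. This probability is the same under $fg'$ and $f'g$. So by \eqref{eq:close}, the two laws conditioned on $E$ are within total variation $1/4$.

Let $F=\{\bar R\ge J^{M^j}_\star-\eps/2\}$, and note that $e^{-k\eps^2/8}\le1/16$. Under $fg'$, the learner's guarantee, Hoeffding's inequality and the coupling give $\Pr[F\mid E]\ge1-\frac18-\frac1{16}-\frac1{16}=\frac34$. Under $f'g$, each return has conditional mean at most $V$ given $M^j$ and the past. On $E$, the event $F$ requires $\bar R>V+\eps/4$, so the Azuma--Hoeffding inequality gives $\Pr[F\mid E]\le\frac1{16}$. These differ by more than $1/4$, a contradiction. \qed

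\section{Proofs for Section 3.3: Lower Bounds}

\subsection{From locks to sample complexity}

\begin{proof}[Proof of Lemma~\ref{lem:lockmask}]
Use the mask with $\cZ$ the states of $\bar G$ and with the given $e$ and $d$. Append to both laws in Definition~\ref{def:lock} the rewards computed from $s$. Then $P=P^\pi$. Under $\bar P$ all rewards vanish, so every policy on $\cZ$ has value at most $\delta$, and the gap is at least $v-\delta$.

The laws $Q^\pi$ and $\bar P$ arise by applying an independent $d$ to the $\tau$-marginals of $P$ and $\bar P$ respectively. Hence $\TV(Q^\pi,\bar P)\le\delta$. It follows that $\TV(P^\pi,Q^\pi)\le2\delta$, and the defect is at most $4\delta$.
\end{proof}

Below, the action set is $[w]$ and $w\to\infty$. Implicit constants may depend on $a$ and $\lambda$, but not on $w$.

\begin{proposition}\label{prop:lock}
For each $a\in(1,3/2+\sqrt2)$ there is $c$ with the following property. For every integer $\lambda\ge1$ there are locks with horizon independent of $w$, value $\Omega(1)$, error $O(w^{-\lambda})$, and width $O(w^{\lambda/a+c})$.
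\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
We may assume $a>1$. Apply the proposition with some $a'\in(a,3/2+\sqrt2)$, and choose $\lambda$ so that $a(\lambda/a'+c+1)<\lambda$. Lemma~\ref{lem:lockmask} gives a constant $\eps_0>0$ and MDPs with $w\le SA=O(w^{\lambda/a'+c+1})$ and $\inv_{\eps_0}=\Omega(w^\lambda)$. Both $w^\lambda$ and $N/(H\log A)$ grow faster than $(SA)^a$. The claim follows from \eqref{eq:lower} with $\eps=\eps_0/4$.
\end{proof}

The rest of this appendix proves Proposition~\ref{prop:lock}.

\subsection{The forgetting schedule}

The last action of stage $m$ will be remembered through stage $D(m)$. Put $D(0)=0$, and for $m\ge1$ define
\begin{gather*}
p_m=\#\{1\le i<m:D(i)\ge m\},\qquad
\sigma_m=\max\{1,\lceil a(p_m+3)\rceil-m+1\},\\
D(m)=\max\{D(m-1),\,m+2\sigma_m\}.
\end{gather*}
Then $D$ is nondecreasing, and
\begin{equation}\label{eq:discount}
m-1+\sigma_m\ge a(p_m+3).
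\end{equation}

\begin{lemma}\label{lem:schedule}
We have $p_m=o(m)$. In particular, there is $c$ with $p_m+3\le m/a+c$ for all $m$.
\end{lemma}
\begin{proof}
Let $x=\limsup p_m/m\in[0,1]$ and $b=\max\{1,2ax-1\}$. The definitions give $\limsup D(m)/m\le b$. So $D(i)<m$ for all $i\le(1/b-o(1))m$, which implies $x\le1-1/b$. If $b=1$, then $x=0$. Otherwise $(1-x)(2ax-1)\ge1$. But the maximum of the left-hand side is $(2a-1)^2/(8a)$, which is less than $1$ for $1<a<3/2+\sqrt2$.
\end{proof}

\subsection{The decoder's table}

Fix $\lambda\ge1$. There are $\lambda$ \emph{stages}, each with $\lambda$ \emph{steps}, and each step takes one action. Put $r=1/(w+1)$.

For $m\le D(\lambda)$ and $t\le\lambda$, independently draw a \emph{key} $\kappa_{m,t}$ uniformly from $[w]$ and a bit $\rho_{m,t}\sim\mathrm{Ber}(r)$. These variables form the \emph{table}. The \emph{flag} of stage $m$ is $f_m=\bigoplus_t\rho_{m,t}$. Write $\bar f=\Pr[f_m=1]$, so that $\bar f\le\lambda r$.

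An action at step $(m,t)$ is a \emph{hit} if it equals $\kappa_{m,t}$ or if $\rho_{m,t}=1$. A fixed action is a hit with probability $r+(1-r)/w=2r$.

\paragraph{Letters.} The key of a step is \emph{shown} if it is the first step of its stage or the previous step was a hit. Each step has one of four letters:
\begin{itemize}
\item $\mathsf{follow}$, if the key was shown and played;
\item $\mathsf{lucky}$, if the key was shown and not played, and the step is a hit;
\item $\mathsf{blind}$, if the key was not shown and the step is a hit;
\item $\mathsf{miss}$, if the step is not a hit.
\end{itemize}
The posterior mean of $\rho_{m,t}$ is $r$, $1$, $1/2$ and $0$ in these four cases. For a word $g$ of $\lambda$ letters, let $F(g)$ be the probability that independent bits with the corresponding means have odd parity. Then
\begin{equation}\label{eq:parity}
F(g)=1/2\quad\text{whenever $g$ contains }\mathsf{blind}.
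\end{equation}

\paragraph{Statuses.} Let $u_i$ be the action at the last step of stage $i$. After stage $m$, let $\ell$ be the last $i\le m$ such that $u_i$ was not a hit, with $\ell=0$ if there is none. The \emph{status} after stage $m$ is
\[
\begin{cases}
\mathsf{dead}&\text{if $f_i=0$ for some $1\le i\le\max\{m,D(\ell)\}$},\\
\mathsf{alive}&\text{otherwise, if }D(\ell)\le m,\\
\mathsf{wait}(\ell)&\text{otherwise, if }D(\ell)>m .
\end{cases}
\]
The initial status is $\mathsf{alive}$. Because $D$ is nondecreasing, this status depends only on the table and on those $u_i$ with $D(i)>m$. Indeed, if one of these is not a hit, they determine $\ell$. If all are hits, then $D(\ell)\le m$ and the value of $\ell$ is irrelevant.

Fix the actions. Reveal, stage by stage, the shown keys and the letters if the stage is entered $\mathsf{alive}$, and then the new status. The following statements hold conditionally on everything revealed earlier.
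\begin{itemize}
\item[(T1)] In a stage entered $\mathsf{alive}$, a shown key is uniform. Playing it gives $\mathsf{follow}$. Playing another action gives $\mathsf{lucky}$ with probability $r$, and otherwise $\mathsf{miss}$. If no key is shown, the letter is $\mathsf{blind}$ with probability $2r$, and otherwise $\mathsf{miss}$.
\item[(T2)] If such a stage $m$ has word $g$, then $f_m=1$ with probability $F(g)$. If $g$ ends in a hit, the new status is $\mathsf{alive}$ with probability $F(g)$. If $g$ ends in $\mathsf{miss}$, it is $\mathsf{wait}(m)$ with probability $F(g)\bar f^{\,D(m)-m}$. In both cases it is otherwise $\mathsf{dead}$.
\item[(T3)] The status $\mathsf{dead}$ is permanent. Let $\alpha$ be the probability that $u_m$ is a hit given $f_m=1$; by symmetry it does not depend on $u_m$. From $\mathsf{wait}(\ell)$, with probability $\alpha$ the new status is $\mathsf{alive}$ if $D(\ell)=m$, and $\mathsf{wait}(\ell)$ if $D(\ell)>m$. With probability $(1-\alpha)\bar f^{\,D(m)-D(\ell)}$ it is $\mathsf{wait}(m)$. Otherwise it is $\mathsf{dead}$.
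\end{itemize}
These follow from independence of the table entries. On entering stage $m$ $\mathsf{alive}$, nothing has been revealed about stages $m,m+1,\dots$. On entering it in $\mathsf{wait}(\ell)$, all that has been revealed about them is $f_m=\dots=f_{D(\ell)}=1$.

\subsection{The recursive construction}

For exponents $\lambda\le0$ we use the \emph{trivial lock}. It has one layer, $G$ starts at $\mathsf{pass}$, and $\bar G$ has a single state. Its value and error are $1$, and its width is $2$.

For $\lambda\ge1$, stage $m$ uses an inner lock $(G',\bar G',e',d')$ of exponent
\[
\lambda_m=\lambda-(m-1)-\sigma_m<\lambda,
\]
which exists by induction. Each step $t$ occupies one layer and is followed by \emph{door} $t$. One more door, the \emph{exit door} $\lambda+1$, ends the stage. A door occupies as many layers as the inner lock. Suppressing the index $m$, put
\[
\theta=\bar f^{\,(D(m)-m)/2},\qquad
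\eta_t=\frac{3\cdot4^{\lambda-t}\,\theta}{1-\theta+4^{\lambda-t+1}\theta}\quad(t\le\lambda),\qquad
\eta_{\lambda+1}=\theta .
\]
All of these are $O(w^{-\sigma_m})$.

During stage $m$, both MDPs hold the same \emph{memory}. It consists of the actions $u_i$ with $i<m\le D(i)$, and the latest two step actions of the current stage. Both MDPs also have an absorbing state, which $e$ and $d$ preserve until the last layer.

\paragraph{The MDP $\bar G$.} Outside doors, its state is the memory. On entering door $t$, it draws a \emph{mode}, which is $\mathsf{closed}$ with probability $\eta_t$ and otherwise $\mathsf{open}$. In an open door it runs $G'$, continues on $\mathsf{pass}$, and is absorbed on $\mathsf{fail}$. In a closed door it runs $\bar G'$ and is then absorbed. The mode and the inner state are part of the state during the door. The last layer has one state.

\paragraph{The MDP $G$.} Its state holds the memory and a status. When $\mathsf{alive}$, it also holds the shown key at a step, and the latest letter during a door. These are drawn according to (T1). Call a state in the exit door \emph{fallen} if its old status is $\mathsf{alive}$ and its latest letter is $\mathsf{miss}$.

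On entering the exit door, $G$ draws the new status, which it stores alongside the old one until the door ends:
\begin{itemize}
\item from $\mathsf{dead}$ or $\mathsf{wait}(\ell)$, it follows (T3);
\item from $\mathsf{alive}$ and not fallen, it draws $\mathsf{alive}$ with probability $1/2$, and otherwise $\mathsf{dead}$;
\item if fallen, it draws $\mathsf{wait}(m)$ with probability $\theta$, and otherwise $\mathsf{dead}$.
\end{itemize}
A state is \emph{tested} at door $t\le\lambda$ if it is $\mathsf{alive}$, and at the exit door if it is fallen. An untested state entering door $t$ is marked \emph{doomed} with probability $\eta_t$, independently. Tested states are never doomed. A doomed state runs $\bar G'$ and is then absorbed. Any other state runs $G'$, continues on $\mathsf{pass}$, and is absorbed on $\mathsf{fail}$. After stage $\lambda$, the MDP passes if and only if it is unabsorbed and $\mathsf{alive}$.

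\paragraph{The encoder.} For each stage it draws a \emph{guess} $g^*$. The guess is $\bot$ with weight $1-\theta$, and is each of the $4^\lambda$ words with weight $\theta$, the weights being normalized. With $F(\bot)=0$, it then draws
\[
\zeta\sim\mathrm{Ber}\big((1-\theta)F(g^*)\big),\qquad\zeta'\sim\mathrm{Ber}\big(\theta F(g^*)\big).
\]
It also draws an independent copy of $e'$ for each door. It copies the memory, and sets the mode as follows.
\begin{itemize}
\item An untested state is closed if and only if it is doomed.
\item A tested state at door $t\le\lambda$ is closed if and only if $g^*\ne\bot$ and $g^*_t$ differs from its letter.
\item A fallen state with new status $\mathsf{wait}(m)$ is open if and only if $\zeta=1$. A fallen state with new status $\mathsf{dead}$ is closed if and only if $\zeta'=1$.
\end{itemize}
The inner state is mapped by $e'$ if the state is tested and closed, and is copied otherwise.

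\paragraph{The decoder.} It draws the table, a bit $\chi\sim\mathrm{Ber}(\theta(1-\theta))$ for each stage, and an independent copy of $d'$ for each door. It copies the memory. From the table and the memory it computes the status, shown key, letter and new status, with one exception: a fallen state in a closed exit door gets the new status $\mathsf{dead}$ if $f_m=\chi=1$, and $\mathsf{wait}(m)$ otherwise. It marks a state doomed if and only if it is untested and closed. The inner state is mapped by $d'$ if the state is tested and closed, and is copied otherwise. At the last layer it outputs $\mathsf{fail}$.

\subsection{Analysis}

\paragraph{Horizon and value.} The number of layers does not depend on $w$. Consider the policy that plays every key and acts optimally in every door. It stays $\mathsf{alive}$ and undoomed through a stage with probability $(1-\theta)/2$, and it passes each door with probability $\Omega(1)$. So the value is $\Omega(1)$.

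\paragraph{Width.} A state in stage $m$ consists of at most $p_m+3$ elements of $[w]$, an inner state, and data taking $O(1)$ values. If $\lambda_m\ge1$, the width exponent is at most $p_m+3+\lambda_m/a+c\le\lambda/a+c$, by \eqref{eq:discount}. If $\lambda_m\le0$, it is at most $p_m+3\le\lambda/a+c$, by Lemma~\ref{lem:schedule}.

\paragraph{Error.} Fix a policy. We couple $P$ and $\bar P$ sequentially. At the entrance to a door, we sample the letter or new status and the mode before the inner state. Under $\bar P$, the sequence $(z_h,a_h)_h$ is independent of the table, so (T1)--(T3) apply. We compare conditional laws given a common past in which all doors were open.

\emph{Keys and letters.} These have the same law, by (T1).

\emph{Modes at doors $t\le\lambda$.} Under $\bar P$ the door is closed with probability $\eta_t$, independently of the letter. Under $P$ the same holds for an untested state, by the definition of doom. For a tested state, the past reveals only that $g^*$ is $\bot$ or agrees with the first $t-1$ letters. These guesses have total weight $1-\theta+4^{\lambda-t+1}\theta$. Whatever the $t$th letter is, those that disagree with it have weight $3\cdot4^{\lambda-t}\theta$. So the probability is again $\eta_t$.

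\emph{Exit door, fallen state.} Let $g$ be the word of the stage. Under $P$, the guess now equals $g$ with probability $\theta$, and is $\bot$ otherwise. Under $\bar P$ we use (T2) and $\bar f^{\,D(m)-m}=\theta^2$. With $x=(1-\theta)\theta^2F(g)$, the probabilities are:
\[
\begin{array}{l|c|c}
& P&\bar P\\\hline
\mathsf{open},\ \mathsf{wait}(m)&\theta\cdot\theta(1-\theta)F(g)=x&(1-\theta)\cdot F(g)\theta^2=x\\
\mathsf{closed},\ \mathsf{dead}&(1-\theta)\cdot\theta^2F(g)=x&\theta\cdot F(g)\theta(1-\theta)=x\\
\mathsf{closed},\ \mathsf{wait}(m)&\theta-x&\theta-x\\
\mathsf{open},\ \mathsf{dead}&1-\theta-x&1-\theta-x
\end{array}
\]

\emph{Exit door, other states.} Under both laws the door is closed with probability $\theta$, independently of the new status. From $\mathsf{dead}$ or $\mathsf{wait}(\ell)$, the new status has the same law by (T3). From $\mathsf{alive}$, it has the same law by (T2) and \eqref{eq:parity}, provided the word contains $\mathsf{blind}$. The first hit after a miss is always $\mathsf{blind}$, and this word ends in a hit. So the only exception is a stage in which every step is a hit.

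\emph{Inside a door.} In an open door, both laws run $G'$ and copy its state. In a closed door with an untested state, both run $\bar G'$, copy its state, and are absorbed. In a closed door with a tested state, the two laws are those of Definition~\ref{def:lock} for the inner lock, under the policy induced by the common past. They can be coupled to disagree with probability $O(w^{-\lambda_m})$. If they agree, the inner run ends in $\mathsf{fail}$ and both are absorbed.

\emph{Last layer.} The laws agree unless the status is $\mathsf{alive}$.

The coupling can therefore fail in three ways, whose probabilities we bound using $\bar P$.
\begin{enumerate}
\item Every step of some stage is a hit. This has probability at most $\lambda(2r)^\lambda$.
\item The final status is $\mathsf{alive}$. This has probability at most $\bar f^{\lambda}$.
\item An inner coupling fails. A state is tested in stage $m$ only if $f_1=\dots=f_{m-1}=1$, and the mode is independent of the table. So door $t$ of stage $m$ contributes at most
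\[
\bar f^{\,m-1}\,\eta_t\cdot O(w^{-\lambda_m})=O\big(w^{-(m-1)-\sigma_m-\lambda_m}\big)=O(w^{-\lambda}).
\]
\end{enumerate}
There are $\lambda(\lambda+1)$ doors, so the error is $O(w^{-\lambda})$. This proves Proposition~\ref{prop:lock}. \qed

\section{Proofs for Section 4: Algorithmic Modularity}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Condition on the rounds before $t$. Let $R$ be the law of $Z_t$. Let $R_\phi$ be its law, in the same environment, when $\phi$ replaces a random entry of the list. The environment factors cancel, so $R_\phi/R=q_\phi/\bar q$ on the support of $R$. Hence, for any event $F$ determined by the transcript,
\begin{equation}\label{eq:min}
\E[\ell_t(\phi)\mathbf 1_F]=\sum_{Z\in F}\min\{R(Z),R_\phi(Z)\}.
\end{equation}

\emph{A typical decoder has large loss.} By convexity, Pinsker's inequality and Lemma~\ref{lem:bits},
\[
\E_{\phi\sim\nu_t}\TV(R_\phi,R)\le\sqrt{\frac1{2m}\sum_{i=1}^mI(L_i;Z_t)}\le\sqrt{\frac{(n+k)H\log A}{2m}}\le\frac14 .
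\]
So \eqref{eq:min} gives $\E\langle\nu_t,\ell_t\rangle\ge3/4$.

\emph{The true decoder has small loss on failed trials.} Let $B_t$ be the event that $\pi_t$ is not $2\eps$-optimal. Let $F$ be the event that the last $k$ episodes have average return below $J^M_\star-3\eps/2$. Since $e^{-k\eps^2/2}\le1/16$, Hoeffding's inequality gives $\Pr[B_t\setminus F]\le1/16$. Together with the guarantee of $\Alg$, it also gives $R_{\phi^\star}(F)\le1/8+1/16$. By \eqref{eq:min}, $\E[\ell_t(\phi^\star)\mathbf 1_{B_t}]\le1/4$.

\emph{Some trial succeeds.} The variables $X_t=\langle\nu_t,\ell_t\rangle-\ell_t(\phi^\star)\mathbf 1_{B_t}$ lie in $[-1,1]$ and have conditional mean at least $1/2$. For losses in $[0,1]$, exponential weights with rate $1$ has regret at most $\log|\Phi|+T/8$ \cite[Theorem 2.2]{cl}. So if every $B_t$ occurs, then $\sum_tX_t\le T/4$. By the Azuma--Hoeffding inequality, this has probability at most $e^{-T/32}\le\delta/2$.

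With probability at least $1-\delta/2$, the final evaluation estimates all $T$ values to within $\eps/2$. If in addition some $\pi_t$ is $2\eps$-optimal, the returned policy is $3\eps$-optimal. The episode count is immediate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $m<N^\star$ we have $\comp_m(\cM,\eps)>m/(8H\log A)-k$ by definition, and $\comp_m$ is nondecreasing in $m$. This gives the lower bound. For the upper bound, apply Theorem~\ref{thm:lift} with $m=N^\star$ and $\delta=1/8$, taking $\Alg(L)$ to be a minimax learner for the decoders in $L$. Then $\eps^{-2}\le n+k\le N^\star/(8H\log A)$.
\end{proof}

\end{document}
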